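# On the Least Noise Needed for k-Randomization of High Dimensional Data with Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive randomization hides a record by adding noise to it, but an adversary with a public database may link the result to its owner. Aggarwal analyzed this attack for gaussian and uniform noise and found that the noise must grow with the dimensionality. We determine the best performance attainable by any additive noise, including noise designed after inspecting the database.

We consider $N$ independent records with $d$ independent attributes, whose standard deviations $s_i$ are comparable and whose squares are uniformly integrable. We assume $\ln N=o(d)$ and $2\le k=o(N)$. If the total noise variance is $\sigma^2$ times that of the data, then with high probability the largest expected fraction of $k$-randomized records is $\min\{1,\sigma^2/m\}+o(1)$, where

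$$m=\min\Big\{k-1,\ \frac{d^*}{2\ln(N/k)}\Big\},\qquad d^*=\frac{(\sum_i s_i)^2}{\sum_i s_i^2}.$$

The upper bound comes from a single polynomial time attack which never consults the noise distribution.

## 1 Introduction

Removing names from personal data offers little protection when the remaining attributes also appear in public records. The $k$-anonymity model [2] responds by coarsening the attributes. The randomization model [3] adds noise from a published distribution.

Aggarwal [1] connected the two models. He called a perturbed record *$k$-randomized* when at least $k$ records of the database, the true one included, fit it as well as the true one or better. His main theorem concerns gaussian noise with variances $\sigma_i^2$. It says that a record at displacement $(\delta_1,\ldots,\delta_d)$ from the true one fits at least as well with probability at most $4/\sum_i(\delta_i^2/\sigma_i^2)$. Summing over typical displacements bounds the fraction of $k$-randomized records by a quantity of order $(N/k)\sigma^2/d$. He also showed that uniform noise does worse in high dimensionality. This leaves open how well the best perturbing distribution does.

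Sharper results are now known for particular kinds of noise. For gaussian data and noise with $\ln N=o(d)$, almost all records of a perturbed table can be matched below the threshold $\sigma^2=d/(2\ln N)$ [4, 5, 6]. Wee, Yang, Fan and Mao [7] show that no positive fraction can be matched above it. Schwengber and Oliveira [8] give sufficient conditions for matching, up to constants, under sub-gaussian noise independent of the data. Pääkkönen [9] optimizes over all integer noise distributions for certain one-dimensional secrets.

The closest earlier work is on jamming, where the database is a codebook and the noise comes from a jammer. Lapidoth [10] showed that nearest neighbor decoding of gaussian codebooks attains the gaussian rate under non-gaussian noise independent of the codebook. Csiszár and Narayan [11] let the jammer know the codebook, and Hosseinigoki and Kosut [12] extended their result to lists. For unit signal power, jammer power $\sigma^2$ and list size $k-1$, the capacity is zero if $\sigma^2>k-1$, and equals the capacity under gaussian jamming if $\sigma^2<k-1$.

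A minimum of two thresholds is thus already present in [12]. There, however, $k$ and $\sigma^2$ are constants, $N$ is exponential in $d$, and the codebook is designed to be decodable. We treat the complementary range $\ln N=o(d)$, where the two thresholds can compete only if $k$ and $\sigma^2$ grow with $d$, and the data distribution is not ours to choose. Under the assumptions in the abstract, stated precisely in Section 2, our contributions are these:

(1) We prove that every perturbing distribution, even one which depends on the database, $k$-randomizes a fraction at most $\sigma^2/m+o(1)$ of the records, and that this bound is attained (Theorem 3.1). The result covers every $2\le k=o(N)$, including the critical range where $k\ln(N/k)$ is of order $d$. It needs no moments of the data beyond the second.

(2) We give an attack which draws a random shortlist of candidates and then orthogonalizes it. The main new step is to show that the false candidates are asymptotically independent of the true record, although there may be of order $d/\ln(N/k)$ of them.

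(3) For noise chosen without seeing the database, we show that $m$ is replaced by $d^*/(2\ln(N/k))$ (Theorem 3.2). This reduces the factor $N/k$ from [1] to a logarithm, with the exact constant, for all such noise.

(4) For $k\to\infty$, we show that $m$ remains the threshold for keeping the posterior probability of almost every true record at most $1/k$ when the adversary sees the whole perturbed table (Theorem 4.1).

The two noise distributions which attain the bounds are adapted from known ones, and are credited where they appear.

Section 2 sets up the model. Section 3 analyzes the perturbing distributions and proves the main theorem. Section 4 considers the release of the whole table, and Section 5 discusses limitations.

## 2 Public Information and General Perturbations

The adversary knows the database $\mathcal D=(X_1,\ldots,X_N)$, with $X_j\in\mathbb R^d$, and the perturbing distribution. We write $|\cdot|$ for the Euclidean norm of a vector and the size of a set.

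**Definition 2.1** *A perturbing distribution is any probability measure $\nu$ on $\mathbb R^d$. It may depend on $\mathcal D$. Given $\mathcal D$, we draw a uniform index $J$ and, independently, $Y\sim\nu$, and release $Z=X_J+Y$. The level of $\nu$ is $E|Y|^2/d$.*

**Definition 2.2** *Let $\mathcal B_j=P(J=j\mid Z,\mathcal D)$, and let $\mathcal B=\mathcal B_J$ be the Bayes probability of the true record. The randomization level is $kr=|\{j:\mathcal B_j\ge\mathcal B\}|$. The record is $k$-randomized if $kr\ge k$.*

If $\nu$ has a density $f$, then $\mathcal B_j$ is proportional to $f(Z-X_j)$, so this agrees with [1]. We write $P_{\mathcal D}$ for probability given the database. Thus $P_{\mathcal D}(kr\ge k)$ is the expected fraction of $k$-randomized records.

**Observation 2.1** *If $kr\ge k$, then $\mathcal B\le1/k$.*

This holds because the $\mathcal B_j$ sum to one. Our constructions achieve $kr\ge k$, while our upper bounds apply even to the weaker requirement $\mathcal B\le 1/k$. The next lemma turns an attack into such a bound.

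**Lemma 2.1** *Let $0<\delta<1$, and let $\mathcal E$ be an event determined by $Z$. Let $\mathcal A$ be a list of indices computed from $Z$, $\mathcal D$ and independent coin tosses, with $|\mathcal A|\le(1-\delta)k$ on $\mathcal E$. Then*

$$P_{\mathcal D}(\mathcal B\le 1/k,\ \mathcal E)\le \frac1k E_{\mathcal D}\big[(|\mathcal A|-1)_+;\,\mathcal E\big]+\frac1\delta P_{\mathcal D}(J\notin\mathcal A,\ \mathcal E).$$

**Proof:** Condition on $Z$ and $\mathcal A$, with $\mathcal E$ occurring. The posterior of $J$ is still $(\mathcal B_j)$. Let $q$ be its mass outside $\mathcal A$. If every member of $\mathcal A$ has $\mathcal B_j\le1/k$, then $q/\delta\ge1$ and the bound is trivial. Otherwise at most $|\mathcal A|-1$ members do, and $\mathcal B\le1/k$ has conditional probability at most $(|\mathcal A|-1)/k+q$. ■

All limits are taken as $d\to\infty$. The following assumptions hold throughout.

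**Assumption 2.1 (Data)** *We have $X_j=(s_1\xi_{j1},\ldots,s_d\xi_{jd})$. The $\xi_{ji}$ are independent, with mean zero and variance one. Their distributions may depend on $i$ and $d$, but not on $j$, and satisfy*

$$\tau(K):=\sup_{d,i}E[\xi_{1i}^2;\,|\xi_{1i}|>K]\to0\quad\text{as }K\to\infty.$$

*The scales satisfy $\sum_i s_i^2=d$ and $1/c\le s_i\le c$ for a constant $c$.*

The condition on $\tau$ holds for any fixed distribution with finite variance, whether discrete or continuous. The normalization makes the level of a zero mean $\nu$ equal to the ratio of total noise variance to total data variance.

**Assumption 2.2 (High dimensionality)** *The integers $N$ and $k\ge2$ satisfy $\ln N=o(d)$ and $N/k\to\infty$.*

We use the notation

$$L=\ln\frac Nk,\qquad a=\sum_i s_i,\qquad d^*=\frac{a^2}d,\qquad g=\frac{d^*}{2L},\qquad m=\min\{k-1,g\}.$$

Then $d/c\le a\le d$, $L\to\infty$, $g\to\infty$ and $g=o(d)$. Also $m=o(N)$, and $m\ge1$ for large $d$. The weak law of large numbers for uniformly integrable variables gives

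$$E\Big|\sum_i w_i(\xi_{ji}^2-1)\Big|=o(d)\quad\text{for uniformly bounded weights }w_i. \tag{1}$$

## 3 Effects of the Perturbing Distribution

We first give two distributions which protect almost every record, at levels close to $g$ and to $k-1$. We then show that nothing improves asymptotically on the better of the two.

### 3.1 Gaussian Perturbing Distribution

The proof below is the standard strong converse argument of channel coding [13]. We take the noise variance of each attribute proportional to its standard deviation, an allocation also used by Xiao and Devadas [14].

**Lemma 3.1** *Fix $\varepsilon>0$. Let $Y$ have independent centered gaussian coordinates with variances $\sigma_i^2=(1+\varepsilon)as_i/(2L)$. Its level is $(1+\varepsilon)g$, and $P_{\mathcal D}(kr\ge k)\to1$ in probability.*

**Proof:** The level follows by summing the variances. Let $f$ be the density of $Y$, and put $\ell_j(z)=\ln(f(z-X_j)/f(z))$. Given $\mathcal D$ and $J$, the variable $\ell_J(Z)$ is normal with mean $\mu^2/2$ and variance $\mu^2$, where

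$$\mu^2=\frac{2L}{1+\varepsilon}\cdot\frac1a\sum_i s_i\xi_{Ji}^2 .$$

By (1), $\mu^2/(2L)\to1/(1+\varepsilon)$ in probability. Hence $P(\ell_J(Z)>L-\sqrt L)\to0$.

For each $z$, fewer than $k$ values of $J$ would give $kr<k$. Therefore

$$P_{\mathcal D}\big(kr<k,\ \ell_J(Z)\le L-\sqrt L\big)\le\frac kN\int e^{L-\sqrt L}f(z)\,dz=e^{-\sqrt L}.$$

So $P(kr<k)\to0$, and Markov's inequality finishes the proof. ■

### 3.2 Decoy Perturbing Distribution

The second distribution adds other records to the true one. It is the symmetrizing strategy of the jamming literature [11, 12]. For discrete data, we must check that accidental equalities between sums do not spoil the symmetry.

**Lemma 3.2** *Suppose $k-1\le g$. Let $S$ be a uniform set of $k-1$ indices, and let $Y=\sum_{l\in S}X_l-\frac{k-1}N\sum_jX_j$. With probability $1-o(1)$ over $\mathcal D$, the level is at most $(1+o(1))(k-1)$ and $P_{\mathcal D}(kr=k)=1-o(1)$.*

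**Proof:** The variance formula for sampling without replacement gives $E_{\mathcal D}|Y|^2\le\frac{k-1}N\sum_j|X_j|^2$. The bound on the level then follows from (1).

Call a $k$-set $T$ of indices *unique* if no other multiset of $k$ indices has the same sum of records. With probability $1-(k-1)/N$ we have $J\notin S$, and then $T=S\cup\{J\}$ is a uniform $k$-set. If $T$ is unique, then $\nu(\{Z-X_j\})$ equals $1/\binom N{k-1}$ for $j\in T$ and zero otherwise, so $kr=k$. By Markov's inequality, it suffices to show that a fixed $T$ is unique with probability $1-o(1)$.

Let $Q_r$ be the supremum, over $d$ and $i$, of the largest atom of a sum of $r$ independent copies of $\xi_{1i}$. For two such copies $\xi,\xi'$, the variables $(\xi-\xi')^2$ are uniformly integrable with mean 2. Hence $P(\xi\ne\xi')$ is bounded away from zero, and $Q_r\le Q_1<1$. Lindeberg's central limit theorem gives $Q_r\to0$. Fix $r_0$ such that $Q_r\le e^{-2}$ for $r\ge r_0$.

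A competing multiset omits some number $r\ge1$ of the elements of $T$. Conditioning on all records except these $r$ shows that the two sums agree with probability at most $Q_r^d$. For large $d$, the number of such multisets is at most

$$\binom kr\binom{N+r-1}r\le2^k(2eN/k)^k\le e^{(g+1)(L+3)}\le e^d.$$

For $r<r_0$ it is also at most $(2N)^{2r_0}=e^{o(d)}$. The total probability is therefore at most $r_0e^{o(d)}Q_1^d+ke^{-d}=o(1)$. ■

### 3.3 Arbitrary Perturbing Distribution

Fix $0<\varepsilon<1/4$ and put $\eta=\varepsilon/40$. Constants $C,C_0,C_1$ depend only on $c$, $\tau$ and $\varepsilon$. All statements are for sufficiently large $d$.

The attack uses truncated records. For a variable $\xi$, put

$$\xi^{(K)}=\xi1_{|\xi|\le K}-E[\xi1_{|\xi|\le K}].$$

Fix $K$ with $\tau(K)\le\eta/4$. Let $K'\to\infty$ so slowly that

$$K'^4\max\{(\ln N)/d,\ m/d,\ m/N,\ g^{-1/2}\}\to0. \tag{2}$$

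Define the vectors $U_j=(\xi_{ji}^{(K)})_{i\le d}$ and $V_j=(s_i\xi_{ji}^{(K')})_{i\le d}$. Note that $|U_j|\le C\sqrt d$. Finally, let $M=g^{3/4}$ and

$$\Gamma=\big\{v:\ |v|^2\le\min\{12m,(1-\varepsilon/2)g\}\,d,\ \ \|v\|_\infty\le M\big\}.$$

**Lemma 3.3** *Fix a set $T$ of $n$ indices and a vector $v$ with $|v|^2\le(1-\varepsilon/2)gd$ and $\|v\|_\infty\le M$. Then*

$$P\Big(\sum_{j\in T}\langle U_j,v\rangle\ge(1-4\eta)an\Big)\le e^{-(1+\varepsilon/4)nL}.$$

*If $v\in\Gamma$, this probability is also at most $e^{-nd/(C_1m)}$.*

**Proof:** Each coordinate $u$ of $U_j$ is centered, has variance at most one, and satisfies $|u|\le2K$. Hence $Ee^{xu}\le\exp(x^2e^{2K|x|}/2)$.

Take $\theta=a/(gd)$. Then $\theta M\le g^{-1/4}\to0$, $\theta a=2L$ and $\theta^2|v|^2/2\le(1-\varepsilon/2)L$. The Chernoff bound with parameter $\theta$ is at most

$$\exp\big(-nL\,[\,2(1-4\eta)-(1+o(1))(1-\varepsilon/2)\,]\big),$$

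and the bracket tends to $1+0.3\varepsilon$. The second claim is Hoeffding's inequality, using $|v|^2\le12md$ and $a\ge d/c$. ■

The noise may depend on the database. We therefore need properties which hold for all vectors $v$ at once.

**Lemma 3.4** *There is a constant $C_0$ such that, with $t=\lceil\max\{C_0m,\eta k\}\rceil$, the following hold with probability $1-o(1)$.*

*(a) $\frac1N\sum_j|X_j-V_j|^2=o(d)$.*

*(b) Uniformly in $j\ne l$, we have $|V_j|^2=d+o(d)$, $\langle U_j,V_j\rangle\ge(1-\eta/2)a$ and $\langle U_l,V_j\rangle=o(d)$.*

*(c) For all $v$, $\frac1N\sum_j\big(\langle U_j,v\rangle^2+\langle V_j,v\rangle^2\big)\le o(d/m)\,|v|^2$.*

*(d) For all $v$ and all nonempty $T$, $\sum_{j\in T}\langle U_j,v\rangle^2\le C\big(d+|T|\ln(eN/|T|)\big)|v|^2$.*

*(e) For all $v\in\Gamma$, fewer than $t$ indices satisfy $\langle U_j,v\rangle\ge(1-3\eta)a$.*

**Proof:** Part (a) follows from $E|X_j-V_j|^2\le\tau(K')d$ and Markov's inequality.

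In (b), the three quantities have means $d+o(d)$, at least $(1-\tau(K)-\sqrt{\tau(K')})a$, and zero. Each is a sum of $d$ independent terms bounded by $CK'^2$. By Hoeffding's inequality and a union bound, all of them are within $CK'^2\sqrt{d\ln N}$ of their means with probability $1-o(1)$. This error is $o(d)$ by (2).

For (c) and (d) we use the following fact [15, Theorem 4.4.5]. An $n\times d$ matrix with independent centered entries bounded by $b$ has operator norm at most $Cb(\sqrt n+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$. Taking $n=N$ and $u=\sqrt d$ bounds the left side of (c) by $CK'^2(1+d/N)|v|^2$, which suffices by (2). For (d), take $u^2=d+2n\ln(eN/n)$ for each set of size $n$. There are at most $(eN/n)^n$ such sets, so the total failure probability is at most $2e^{-d}\sum_{n\ge1}e^{-n}$.

For (e), we may assume $t\le N$. The symmetric convex body $\Gamma$ contains an $\eta$-net, in the norm with unit ball $\Gamma$, of size at most $(3/\eta)^d$. The maximum of a linear function on this net is at least $1-\eta$ times its maximum on $\Gamma$. So if (e) fails, some $t$-set $T$ and some net point $v$ satisfy

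$$\sum_{j\in T}\langle U_j,v\rangle\ge(1-4\eta)at.$$

Put $\Lambda=\max\{(1+\varepsilon/4)L,\ d/(C_1m)\}$. Since $t\ge\eta k$ and $L\to\infty$,

$$\ln(eN/t)\le L+\ln(e/\eta)\le(1-\varepsilon/6)\Lambda.$$

By Lemma 3.3 and a union bound, (e) fails with probability at most

$$(3/\eta)^de^{-\varepsilon t\Lambda/6}\le(3/\eta)^de^{-\varepsilon C_0d/(6C_1)}.$$

This is at most $e^{-d}$ when $C_0$ is large enough. ■

Call a database *regular* if it satisfies (a)–(e), with fixed deterministic sequences in place of the $o(\cdot)$ terms.

We can now describe the attack. Let $\bar z$ denote $z$ with each coordinate clipped to $[-M,M]$, and define the scores $h_j(z)=\langle U_j,\bar z\rangle/a$. Let $\varphi$ equal $0$ on $(-\infty,1-2\eta]$, equal $\pi/2$ on $[1-\eta,\infty)$, and be linear in between.

**Definition 3.1 (The attack)** *On input $z$, form a list $\mathcal A(z)$ as follows.*

1. *Place each index $j$ in a shortlist $T$ independently, with probability $\sin^2\varphi(h_j(z))$. If $\eta k\ge C_0m$, output $T$ and stop.*
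2. *Otherwise order $T$ uniformly at random. For $j\in T$, let $W_j$ be the component of $V_j$ orthogonal to the span of the earlier vectors $V_l$, $l\in T$. Output those $j\in T$ with $\langle W_j,z\rangle\ge(1-\eta)d$.*

Given the truncated records, this takes polynomially many arithmetic operations, and it makes no use of $\nu$. Put $R=(1-\varepsilon)(m+1)d$. We first show that the list is short.

**Lemma 3.5** *If $\mathcal D$ is regular and $|z|^2\le R$, then*

$$|\mathcal A(z)|\le|z|^2/d+4\eta k\le(1-\varepsilon/2)k.$$

**Proof:** We have $\bar z\in\Gamma$. If the attack stops after the first stage, then (e) gives $|T|<\eta k$.

Otherwise, the $W_j$ are mutually orthogonal, and $|W_j|^2\le(1+\eta)d$ by (b). Bessel's inequality gives

$$|z|^2\ge\sum_{j\in\mathcal A(z)}\frac{\langle W_j,z\rangle^2}{|W_j|^2}\ge|\mathcal A(z)|\,\frac{(1-\eta)^2d}{1+\eta}\ge\frac{|\mathcal A(z)|\,d}{1+4\eta}.$$

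In both cases the claims follow from $|z|^2/d\le(1-\varepsilon)k$. ■

It remains to show that the true record survives. The danger is that the false candidates depend on the true record, so that projecting them out could destroy its score. The random first stage removes this dependence.

**Lemma 3.6** *Uniformly over regular $\mathcal D$ and $y\in\mathbb R^d$, the release $Z=X_J+y$ satisfies*

$$P_{\mathcal D}\big(|Z|^2\le R,\ J\notin\mathcal A(Z)\big)=o(1).$$

**Proof:** Here $\mathcal D$ and $y$ are fixed, and only $J$ and the coin tosses are random.

If $|y|>\sqrt R+2\sqrt d$, then $|Z|^2\le R$ forces $|X_J|>2\sqrt d$. This has probability $o(1)$ by (a) and (b). We may thus assume $|y|\le\sqrt R+2\sqrt d$. Then $|y|^2\le2R+8d\le12md$. Since $g\to\infty$, we also have $|y|^2\le(1-\varepsilon/2)gd$. Hence $\bar y\in\Gamma$.

*Step 1: clipping causes a small error.* Write $\bar Z=\bar y+V_J+\zeta$, and put $z'=y+V_J$. Clipping is a contraction, so $|\bar Z-\overline{z'}|\le|X_J-V_J|$.

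The vector $\overline{z'}-\bar y-V_J$ vanishes in every coordinate where both $|y_i|\le M$ and $|z'_i|\le M$. There are at most $(|y|^2+|z'|^2)/M^2\le Cdg^{-1/2}$ other coordinates, and in each of them its absolute value is at most $CK'$. By (a) and (2),

$$E|\zeta|^2=o(d). \tag{3}$$

*Step 2: the true record is shortlisted.* We have

$$a\,h_J(Z)=\langle U_J,V_J\rangle+\langle U_J,\bar y\rangle+\langle U_J,\zeta\rangle.$$

The first term is at least $(1-\eta/2)a$. The other two have second moments $o(d^2)$, by (c) and (3) respectively. Thus $h_J(Z)\ge1-\eta$ with probability $1-o(1)$, and in that case $J\in T$.

This finishes the proof if the attack stops after the first stage. From now on $\eta k<C_0m$, and so

$$t\le Cm=o(N),\qquad t\ln(eN/t)\le CmL\le Cd. \tag{4}$$

*Step 3: the rest of the shortlist is almost independent of $J$.* Let $T^+=\{l:h_l(y)\ge1-3\eta\}$. This set is not random, and $|T^+|<t$ by (e). Put

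$$\Delta_l=h_l(Z)-h_l(y)=\langle U_l,V_J+\zeta\rangle/a.$$

Call the value of $J$ *good* if $J\notin T^+$, $h_J(Z)\ge1-\eta$, and $|\Delta_l|\le\eta$ for all $l\ne J$. By (b), $\max_{l\ne J}|\Delta_l|\le o(1)+C|\zeta|/\sqrt d$. Together with (3), (4) and Step 2, this shows that $J$ is good with probability $1-o(1)$.

When $J$ is good, every $l\notin T^+\cup\{J\}$ has $h_l(Z)<1-2\eta$. Hence $T=\{J\}\cup(T\cap T^+)$.

We next bound the total change of the scores on $T^+$. Apply (c) with $v=U_l$ and (d) with $v=\zeta$. Using (3), (4) and the fact that $n\ln(eN/n)$ increases for $n\le N$, we get

$$E\sum_{l\in T^+}\Delta_l^2\le\frac C{d^2}\Big(t\cdot o(d/m)\cdot d+d\cdot E|\zeta|^2\Big)=o(1). \tag{5}$$

Let $T^\circ\subseteq T^+$ have the distribution of the shortlist on input $y$. Consider two products of Bernoulli distributions with parameters $\sin^2\alpha_l$ and $\sin^2\beta_l$, where $\alpha_l,\beta_l\in[0,\pi/2]$. Their Hellinger affinity is $\prod_l\cos(\alpha_l-\beta_l)$. Their total variation distance is therefore at most

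$$\Big(1-\prod_l\cos^2(\alpha_l-\beta_l)\Big)^{1/2}\le\Big(\sum_l(\alpha_l-\beta_l)^2\Big)^{1/2}.$$

Since $\varphi$ is Lipschitz, the distribution of $T\cap T^+$ given $J$ is within $C(\sum_{l\in T^+}\Delta_l^2)^{1/2}$ of that of $T^\circ$. Couple the two optimally for each value of $J$. The conditional distribution of $T^\circ$ is the same for every value, so $T^\circ$ is independent of $J$. By (5), with probability $1-o(1)$,

$$T=T^\circ\cup\{J\}\quad\text{and}\quad J\notin T^\circ. \tag{6}$$

*Step 4: the true record passes the second stage.* Order $T^\circ\cup\{*\}$ uniformly at random, independently of $J$. On the event (6), replacing $*$ by $J$ gives a uniform ordering of $T$, which we take as the ordering used by the attack.

Let $\Pi$ be the orthogonal projection onto the span of the $V_l$ with $l$ preceding $*$. It is independent of $J$ and has rank less than $t$. On (6) we have $W_J=(I-\Pi)V_J$, and so

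$$\langle W_J,Z\rangle=|V_J|^2-|\Pi V_J|^2+\langle V_J,(I-\Pi)y\rangle+\langle(I-\Pi)V_J,\,X_J-V_J\rangle.$$

The first term is $d+o(d)$. Conditioning on $\Pi$ and applying (c) gives

$$E|\Pi V_J|^2\le t\cdot o(d/m)=o(d),\qquad E\langle V_J,(I-\Pi)y\rangle^2\le o(d/m)\cdot12md=o(d^2).$$

The last term has mean absolute value $o(d)$ by (a) and (b). Hence $\langle W_J,Z\rangle\ge(1-\eta)d$ with probability $1-o(1)$. ■

We can now prove the main result.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, there is a sequence $\delta_d\to0$ such that, with probability $1-o(1)$ over $\mathcal D$, the following hold for all $\sigma>0$.*

*(i) Every perturbing distribution of level at most $\sigma^2$ satisfies*

$$P_{\mathcal D}(kr\ge k)\le P_{\mathcal D}(\mathcal B\le1/k)\le\frac{\sigma^2}{\min\{k-1,\ d^*/(2\ln(N/k))\}}+\delta_d.$$

*(ii) Some zero mean perturbing distribution of level at most $\sigma^2$ satisfies*

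$$P_{\mathcal D}(kr\ge k)\ge\min\{1,\sigma^2/m\}-\delta_d.$$

**Proof:** It suffices to prove both parts with $5\varepsilon$ in place of $\delta_d$ for each fixed $\varepsilon$. We can then let $\varepsilon$ tend to zero slowly.

For (i), let $\mathcal D$ be regular. We may assume $\sigma^2\le m$. Put $G=(|Z|^2/d-1)_+$. By (a) and (c), $E_{\mathcal D}|\langle X_J,y\rangle|\le o(\sqrt d)|y|$ for all $y$. By (a) and (b), $E_{\mathcal D}\big||X_J|^2-d\big|=o(d)$. Since $Y$ is independent of $J$ given $\mathcal D$, expanding $|X_J+Y|^2$ gives

$$E_{\mathcal D}G\le\sigma^2+o(\sigma)+o(1)\le\sigma^2+o(m).$$

Let $\mathcal E=\{|Z|^2\le R\}$. Outside $\mathcal E$ we have $G>m-\varepsilon(m+1)\ge(1-2\varepsilon)m$. On $\mathcal E$, Lemma 3.5 gives $(|\mathcal A|-1)_+\le G+4\eta k$. Integrating Lemma 3.6 with respect to $\nu$ gives $P_{\mathcal D}(J\notin\mathcal A,\mathcal E)=o(1)$, uniformly in $\nu$.

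Lemma 2.1 with $\delta=\varepsilon/2$, together with $k\ge m$, now yields

$$P_{\mathcal D}(\mathcal B\le1/k)\le\frac{E_{\mathcal D}[G;\mathcal E^c]}{(1-2\varepsilon)m}+\frac{E_{\mathcal D}[G;\mathcal E]}k+4\eta+o(1)\le\frac{\sigma^2}{(1-2\varepsilon)m}+4\eta+o(1).$$

This is at most $\sigma^2/m+5\varepsilon$. Observation 2.1 gives the first inequality in (i).

For (ii), use Lemma 3.2 if $k-1\le g$, and Lemma 3.1 otherwise. With probability $1-o(1)$, we obtain a distribution $\nu_1$ of level at most $(1+\varepsilon)m$ for which $P_{\mathcal D}(kr\ge k)\ge1-\varepsilon$.

Let $p=\min\{1,\sigma^2/((1+2\varepsilon)m)\}$. Draw $Y$ from $\nu_1$ with probability $p$, and set $Y=w$ otherwise. Choose the fixed vector $w$ small enough to keep the level at most $\sigma^2$, and such that no point $X_j+w$ is an atom of the release under $\nu_1$. The latter condition excludes only countably many $w$.

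Away from these $N$ points, the posterior is the same as under $\nu_1$. Hence

$$P_{\mathcal D}(kr\ge k)\ge p(1-\varepsilon)\ge\min\{1,\sigma^2/m\}-3\varepsilon.$$

Subtracting the mean of $Y$ leaves $kr$ unchanged and does not increase the level. ■

**Conclusion 3.1** *Under our assumptions, the least level which $k$-randomizes a fixed fraction $p\in(0,1)$ of the records is $(1+o(1))pm$. It grows linearly with $d^*$ until $d^*=2(k-1)\ln(N/k)$, and then stops growing.*

In particular, no combination of gaussian noise and decoys is asymptotically better than the cheaper of the two, even where their costs are equal.

### 3.4 Perturbing Distribution Fixed in Advance

Decoys require access to the database. When noise is added at data collection time, $\nu$ can depend on the data distribution but not on the records. The following is a counterpart of Lapidoth's theorem [10] for our setting.

**Theorem 3.2** *Under Assumptions 2.1 and 2.2, consider all $\nu$ of level at most $\sigma^2$ which do not depend on $\mathcal D$. Let probabilities include the choice of $\mathcal D$. Then, uniformly in $\sigma>0$, the suprema of $P(kr\ge k)$ and of $P(\mathcal B\le1/k)$ both equal*

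$$\min\Big\{1,\ \frac{2\sigma^2\ln(N/k)}{d^*}\Big\}+o(1).$$

**Proof:** For the lower bound, mix the distribution of Lemma 3.1 with a point mass at zero, as in the previous proof.

For the upper bound, let $\mathcal E=\{|Z|^2\le(1-\varepsilon)gd\}$ and $\mathcal A=\{j:h_j(Z)\ge1-\eta\}$. Given $J$, the other records are now independent of $Z$. Lemma 3.3 with $n=1$ gives

$$E\big[|\mathcal A\setminus\{J\}|;\,\mathcal E\big]\le Ne^{-(1+\varepsilon/4)L}=o(k). \tag{7}$$

Since $E|X_J|^2=d$ and $g\to\infty$, we have $P(\mathcal E,\ |Y|^2>gd)=o(1)$. For a fixed $y$ with $|y|^2\le gd$, Steps 1 and 2 of Lemma 3.6 still apply. The only change is that (c) is replaced by the bound $E\langle U_J,\bar y\rangle^2\le gd=o(d^2)$, which follows by averaging over $\mathcal D$. Hence $P(J\notin\mathcal A,\mathcal E)=o(1)$.

Replace $\mathcal A$ by the empty list whenever $|\mathcal A|>1+k/4$. By (7), this happens on $\mathcal E$ with probability $o(1)$. Since $1+k/4\le3k/4$, Lemma 2.1 applies with $\delta=1/4$. Averaging it over $\mathcal D$ and using (7) gives $P(\mathcal B\le1/k,\mathcal E)=o(1)$.

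Finally, Markov's inequality gives $P(\mathcal E^c)\le(1+\sigma^2)/((1-\varepsilon)g)$. Letting $\varepsilon\to0$ completes the proof. ■

**Conclusion 3.2** *Under our assumptions, no additive noise chosen in advance escapes the dimensionality curse. Among such distributions, gaussian noise protects almost all records at asymptotically the least cost.*

## 4 Effects of Releasing the Whole Table

So far, as in [1], the adversary has examined one perturbed record at a time. Suppose now that the adversary sees $Z_n=X_{\pi(n)}+Y_n$ for all $n\le N$, where $\pi$ is a uniform permutation and the $Y_n$ are independent draws from $\nu$. The adversary can then use the fact that each record appears exactly once.

Fix $\mathcal D$. Let $\mathcal B$ be the posterior probability of the true value of $\pi(1)$ given $Z_1$. Let $\mathcal B^*$ be its posterior probability given $\mathbf Z=(Z_1,\ldots,Z_N)$. The next proof uses Radhakrishnan's random order entropy argument [16], in the weighted form found in Anari and Rezaei [17].

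**Lemma 4.1** *For any sequence of databases and perturbing distributions, if $\mathcal B\to0$ in probability, then $\mathcal B^*/\mathcal B\to1$ in probability.*

**Proof:** The noise vectors are independent, so the mutual information satisfies $I(\pi;\mathbf Z)\le N\,I(\pi(1);Z_1)$. Since $\ln N!\ge N\ln N-N$,

$$H(\pi\mid\mathbf Z)\ge N\big(E\ln(1/\mathcal B)-1\big).$$

For an upper bound, put $p_{nj}=P(\pi(n)=j\mid\mathbf Z)$. Reveal the values $\pi(n)$ in the order of independent uniform times in $[0,1]$. Predict each $\pi(n)$ by the distribution proportional to $p_{nj}$ on the values $j$ not yet used. By the chain rule and the cross entropy bound,

$$H(\pi\mid\mathbf Z)\le\sum_nE\ln\frac{\sum_{j\text{ unused}}p_{nj}}{p_{n\pi(n)}}.$$

Condition on $\mathbf Z$, on $\pi$, and on the time of $n$ being $1-u$. With $p=p_{n\pi(n)}$, the numerator has mean $p+(1-p)u$. Moreover,

$$\int_0^1\ln(p+(1-p)u)\,du=-1+\frac{p\ln(1/p)}{1-p}\le-1+\sqrt p,$$

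with the limiting interpretation at $p=1$. Jensen's inequality and symmetry in $n$ give

$$H(\pi\mid\mathbf Z)\le N\big(E\ln(1/\mathcal B^*)-1+E\sqrt{\mathcal B^*}\big).$$

Comparing the two bounds, we obtain $E\ln(\mathcal B^*/\mathcal B)\le E\sqrt{\mathcal B^*}$. Conditioning on $\mathbf Z$ also shows that $E[\mathcal B/\mathcal B^*]\le1$. So the nonnegative function $\psi(x)=\ln x+1/x-1$ satisfies

$$E\,\psi(\mathcal B^*/\mathcal B)\le E\sqrt{\mathcal B^*}\le1.$$

Hence $\mathcal B^*/\mathcal B$ is bounded in probability, which gives $\mathcal B^*\to0$ in probability. The middle term then tends to zero. Since $\psi$ is bounded away from zero outside every neighborhood of 1, the result follows. ■

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, the following hold with probability $1-o(1)$ over $\mathcal D$.*

*(i) Every $\nu$ of level at most $\sigma^2$ satisfies $P_{\mathcal D}(\mathcal B^*\le1/k)\le\sigma^2/m+o(1)$.*

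*(ii) If $k\to\infty$ and $\varepsilon>0$ is fixed, some $\nu$ of level at most $(1+\varepsilon)m$ satisfies $P_{\mathcal D}(\mathcal B^*\le1/k)=1-o(1)$.*

**Proof:** Lemma 2.1 and its proof remain valid when we condition on $\mathbf Z$ and replace $\mathcal B$ by $\mathcal B^*$. Applying the attack to $Z_1$ then proves (i) exactly as in Theorem 3.1.

For (ii), let $k'=\lceil(1+\varepsilon/2)k\rceil$. The value of $m$ for $k'$ is at most $(1+\varepsilon/2+o(1))m$. Theorem 3.1(ii) therefore gives a distribution of level at most $(1+\varepsilon)m$ under which $\mathcal B\le1/k'$ with probability $1-o(1)$. By Lemma 4.1, $\mathcal B^*\le(1+\varepsilon/2)\mathcal B\le1/k$ with probability $1-o(1)$. ■

## 5 Discussion and Future Directions

For high dimensional data with independent attributes of comparable variance, we have found the asymptotically exact cost of $k$-randomization by additive noise. The growth with dimensionality identified in [1] is unavoidable when the noise is chosen in advance. When the noise may depend on the database, the cost is capped at $k-1$ times the data variance, and this dependence gives no other first order gain.

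The cap comes with practical limitations. Decoy noise needs a trusted party who holds the records. Like $k$-anonymity, it also lets the adversary learn a set of $k$ candidates, so it limits linkage without preventing other kinds of disclosure.

Our results are asymptotic, and several cases are not covered. These include correlated or clustered attributes, attributes of widely different variance, $k$ of order $N$, and $\ln N$ of order $d$, which is the range of [12]. For the release of a whole table, we have proved a matching construction only when $k\to\infty$ and almost all records are to be protected.
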